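\documentclass[letterpaper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\bra}[2]{\langle#1,#2\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\title{Lipschitz $m$th roots of the identity operator\\ and the geometry of their fixed point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the fixed point sets of the Lipschitz maps $R$ with $R^m=I$ on an infinite dimensional Hilbert space, and on its closed unit ball. Every closed subset occurs, and the Lipschitz constant can be taken to be independent of the subset and of $m$. On the whole space, the displacement $\|Rx-x\|$ can be made comparable to any nonnegative Lipschitz function given in advance. The proofs rest on a new fact about Hilbert space: it absorbs its own sphere as a bi-Lipschitz factor, coherently at all scales.
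\end{abstract}

\section{Introduction}\label{Intro}
Let $X$ be a Hilbert space, $C$ be a nonempty closed convex subset of $X$, $P_C$ be the projection onto $C$, and $m\ge2$. A map $R$ is an {\em $m$th root of the identity} if $R^m=I$, and a solution of $z=P_CRz$ is a {\em cycle}. Simons \cite[Theorem 7]{Simons} proved that, when the root $R$ is a linear isometry of $X$, there is a vector $d$ for which the set of cycles is $C\cap(R-I)^{-1}d$. For the cyclic shift on a product space, this gives the geometry conjecture of \cite{BBL}, which was first settled in \cite{ABRW}.

We ask which sets can occur when $R$ is allowed to be nonlinear. A nonexpansive root of the identity is a surjective isometry, hence affine, so the first new case is that of Lipschitz roots. The question is already of interest when $R(C)=C$, in which case the cycles are the fixed points of $R$. Our answer is that {\em there is an absolute constant $L$ such that, if $X$ is infinite dimensional, $C$ is $X$ or its closed unit ball, and $A$ is any closed subset of $C$, then there is an $m$th root $R\colon C\to C$ of the identity, with all its powers $L$-Lipschitz, for which}
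\begin{equation}\label{Answer}
\{z\in C\colon\ z=P_CRz\}=\Fix R=A.
\end{equation}
(See Theorems \ref{Main} and \ref{Ball}.) Since fixed point sets are closed, this description is complete.

Small Lipschitz constants do impose restrictions. Goebel and Z{\l}otkiewicz \cite{GZ} showed that an involution of a closed convex set has a fixed point if its constant is less than $2$, and Kirk \cite{Kirk71} treated other periods. By a recent theorem of Ma \cite{Ma}, if $C$ is bounded and the powers of $R\colon C\to C$ have a common constant less than $\pi/2$, then $\Fix R$ is a nonempty H\"older retract of $C$. At the other extreme, Klee \cite{Klee53,Klee56} and West \cite{West} realized arbitrary closed subsets of $\ell_2$ as fixed point sets of periodic {\em homeomorphisms}; see \cite{vMW} for recent work in that category. Those methods are topological and do not produce Lipschitz maps.

The closest Lipschitz result known to us is the equivalence of the Hilbert ball with the Hilbert sphere. It is attributed to Hamad in \cite{Seq}, where the corresponding statement for $c_0$ and $\ell_p$ is proved. (We have not seen Hamad's manuscript, and do not use it.) That equivalence gives \eqref{Answer} when $C$ is the ball and $A=\emptyset$. A general set $A$ asks for much more. The orbit of $x$ must have diameter $O(\dist(x,A))$, so we need fixed point free actions with small orbits, on unbounded regions and at every scale, and they must fit together with uniform estimates.

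Section \ref{Transport} shows that the Hilbert sphere is a bi-Lipschitz factor of Hilbert space. The tool is the parallel transport map of a path group.

In Section \ref{Spheres}, we identify the sphere with its own square, and construct an isotopy that passes a third sphere from one factor of the square to the other.

Section \ref{Absorbing} combines these two results. Theorem \ref{Absorb} says that Hilbert space can absorb a sphere of any radius, moving points by an amount proportional to the radius, in a way that is Lipschitz in the radius.

Our main results are deduced in Section \ref{Roots}. In Section \ref{Cycles}, we use the cyclic shift to extend roots of the identity from arbitrary closed sets.

Section \ref{Other} treats other finite groups. It also shows that the Lipschitz analogue of Toru\'nczyk's factor theorem is false in Hilbert space, so that the factor theorem of Section \ref{Transport} is not an instance of a general fact about retracts.

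Scalars are real unless we say otherwise, and products carry the $\ell_2$ metric. A {\em Lipschitz isomorphism} is a bijection which is Lipschitz and has a Lipschitz inverse. We write $M\cong N$ when there is one from $M$ onto $N$.

\section{The transport map}\label{Transport}
Throughout, $K$ is a separable infinite dimensional Hilbert space and $\Sigma$ is its unit sphere. We fix a complex structure on $K$, so that multiplication by a complex number of modulus one is an isometry. The following result is due to Nowak \cite{Nowak}, and was extended to all infinite dimensional normed spaces in \cite{BS}.

\begin{theorem}\label{Retract}
There is a Lipschitz retraction of the closed unit ball of $K$ onto $\Sigma$.
\end{theorem}

We extend this retraction by the identity outside the ball, and obtain a Lipschitz map $r\colon K\to K$ with
\begin{equation}\label{r}
\|r(x)\|\ge1\quad\hbox{and}\quad\|r(x)-x\|\le2\qquad(x\in K).
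\end{equation}
Let $o:=r(0)\in\Sigma$.

Let $\mathfrak g$ be the Hilbert space of skew-adjoint Hilbert--Schmidt operators on the real space $K$, and let $E:=L^2([0,1];\mathfrak g)$. For $z\in E$, let $g_z$ be the absolutely continuous operator valued solution of
\[
g'=gz,\qquad g(0)=I.
\]
It takes invertible values and $(g_zg_z^*)'=0$, so each $g_z(t)$ is orthogonal. Define
\[
z*w:=g_w^{-1}zg_w+w,\qquad z^-:=-g_zzg_z^{-1},\qquad p(z):=g_z(1)o.
\]
Differentiation shows that $g_{z*w}=g_zg_w$ and $g_{z^-}=g_z^{-1}$. Since $g_z$ determines $z$, it follows that $(E,*)$ is a group, with identity $0$ and inverse $z\mapsto z^-$. Furthermore,
\begin{equation}\label{Equiv}
p(z*w)=g_z(1)p(w).
\end{equation}
(For compact Lie groups, $z\mapsto g_z(1)$ is the parallel transport map of Terng and Thorbergsson \cite{TT}, which suggested this construction.)

\begin{lemma}\label{Group}
The map $p\colon E\to\Sigma$ is $1$-Lipschitz. For all $z,z',w,w'\in E$, we have $\|z^-\|=\|z*w-w\|=\|z\|$ and
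\begin{align}
\|z*w-z'*w'\|&\le\|z-z'\|+(1+2\|z\|)\|w-w'\|,\label{Prod}\\
\|z^--(z')^-\|&\le(1+2\|z\|)\|z-z'\|.\label{Inv}
\end{align}
\end{lemma}
\begin{proof}
Since $(g_zg_w^{-1})'=g_z(z-w)g_w^{-1}$, the operator norm of $g_z(t)-g_w(t)$ is at most $\|z-w\|$ for every $t$. This gives the first assertion. Conjugation by an orthogonal operator preserves the norm of $\mathfrak g$, which gives the equalities, and also $\|z*w'-z'*w'\|=\|z-z'\|$. Finally,
\[
\|g_w^{-1}zg_w-g_{w'}^{-1}zg_{w'}\|\le2\|z\|\|w-w'\|,
\]
and the same holds with the conjugations reversed. Both inequalities follow.
\end{proof}

\begin{lemma}\label{Section}
There is a bounded Lipschitz map $s\colon\Sigma\to E$ such that $p(s(x))=x$ for all $x\in\Sigma$.
\end{lemma}
\begin{proof}
Suppose that $u,v\in\Sigma$ and $\|u-v\|\le1$. Let $\theta\in[0,\pi/3]$ be the angle between $u$ and $v$, and let
\[
a(u,v):=\frac{\theta}{\sin\theta}\big(\bra{\cdot}{u}v-\bra{\cdot}{v}u\big)\in\mathfrak g,
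\]
with $a(u,u)=0$. Then $e^{a(u,v)}u=v$. Since $\theta/\sin\theta$ is a smooth function of $\bra uv\in[\frac12,1]$, the map $a$ is bounded and Lipschitz. We regard $a(u,v)$ as a constant function in $E$, so that $g_{a(u,v)}(1)=e^{a(u,v)}$.

Let the integer $N$ be a Lipschitz constant for $r$. For $x\in\Sigma$ and $0\le j\le N$, let $c_j:=r(jx/N)\in\Sigma$. Then $c_0=o$, $c_N=x$ and $\|c_j-c_{j-1}\|\le1$. Set
\[
s(x):=a(c_{N-1},c_N)*\cdots*a(c_1,c_2)*a(c_0,c_1).
\]
By \eqref{Equiv}, $p(s(x))=x$. By Lemma \ref{Group}, $s$ is bounded and Lipschitz.
\end{proof}

\begin{theorem}\label{Factor}
Let $F:=p^{-1}(o)$. Then $z\mapsto\big(p(z),\,s(p(z))^-*z\big)$ is a Lipschitz isomorphism of $E$ onto $\Sigma\times F$.
\end{theorem}
\begin{proof}
Since $g_{s(x)}(1)o=x$, \eqref{Equiv} shows that this map takes its values in $\Sigma\times F$, and that $(x,w)\mapsto s(x)*w$ is its inverse. In both formulas, the left factor of the product is bounded. So both maps are Lipschitz, by Lemmas \ref{Group} and \ref{Section}.
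\end{proof}

\section{Results for spheres}\label{Spheres}
If $V$ is a Hilbert space, we give $\wh V:=V\cup\{\infty\}$ the {\em chordal metric}
\[
\chi(x,y):=\frac{2\|x-y\|}{\sqrt{1+\|x\|^2}\sqrt{1+\|y\|^2}},\qquad
\chi(x,\infty):=\frac2{\sqrt{1+\|x\|^2}},
\]
and write $\|\infty\|:=\infty$. Stereographic projection is an isometry of $\wh V$ onto the unit sphere of $V\times\RR$. In particular, $\wh K$ is isometric to $\Sigma$. The inversion $\iota(x):=x/\|x\|^2$, which exchanges $0$ and $\infty$, is an isometry of $\wh V$. On bounded subsets of $V$, $\chi$ is equivalent to the norm metric.

\begin{lemma}\label{Chordal}
Let $f$ be a Lipschitz isomorphism between two subsets of Hilbert spaces, the first of which contains $0$. Set $f(\infty):=\infty$. Then $f$ is a Lipschitz isomorphism for the chordal metrics, with constants that depend only on the original constants and $\|f(0)\|$.
\end{lemma}
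\begin{proof}
The ratio of $1+\|f(x)\|^2$ to $1+\|x\|^2$ is bounded above and below in terms of these data. Now use the formulas for $\chi$.
\end{proof}

For $u=(x,y)\in\wh K\times\wh K$, let
\[
|u|_+:=\max(\|x\|,\|y\|)\quad\hbox{and}\quad|u|_-:=\min(\|x\|,\|y\|).
\]
Our next lemma pulls the subspace $K\times\{0\}$ away from the subspace $\{0\}\times K$. The use of two shears goes back to Klee \cite{Klee55}.

\begin{lemma}\label{Disjoin}
There exist $\varepsilon\in(0,\frac14]$ and a Lipschitz isomorphism $h$ of $K\times K$ onto itself such that $h(u)=u$ whenever $|u|_+>\frac14$, and the first coordinate of $h(x,y)$ has norm at least $\varepsilon$ whenever $\|y\|\le\varepsilon$.
\end{lemma}
\begin{proof}
Let $\phi\colon K\times K\to[0,1]$ be a Lipschitz function with bounded support which equals $1$ where $|u|_+\le3$. The vector fields
\[
\phi(x,y)\,(0,x)\quad\hbox{and}\quad\phi(x,y)\,(r(y)-y,0)
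\]
are Lipschitz and have bounded support. So their time one maps, $h_1$ and $h_2$, are Lipschitz isomorphisms that agree with the identity outside a bounded set.

If $\|x\|\le3$ then $h_1(x,0)=(x,x)$ and $h_2(x,x)=(r(x),x)$, because both trajectories stay where $\phi=1$. If $\|x\|>3$, we note that $h_1$ preserves the first coordinate and, by \eqref{r}, $h_2$ changes it by at most $2$. In either case, the first coordinate of $h_2h_1(x,0)$ has norm at least $1$.

Let $h(u):=\eta h_2h_1(u/\eta)$, with $\eta\in(0,\frac14]$ so small that $h(u)=u$ whenever $|u|_+>\frac14$. If $\kappa$ is a Lipschitz constant for $h$, then $\varepsilon:=\eta/(1+\kappa)$ has the required property.
\end{proof}

The proof of the following theorem is modeled on the engulfing and monotone union arguments of Stallings \cite{Stallings} and Brown \cite{Brown}. The Lipschitz estimate at the last point comes from self-similarity.

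\begin{theorem}\label{Square}
There is a Lipschitz isomorphism $\Psi\colon\wh K\times\wh K\to\wh{K\times K}$ such that $\Psi(u)=u$ whenever $|u|_+\le1$.
\end{theorem}
\begin{proof}
Let $M:=\wh K\times\wh K$ and $q:=(\infty,\infty)$, and let
\[
U:=\{u\in M\colon\ |u|_+\le1\},\qquad U':=\{u\in M\colon\ |u|_->1\}.
\]

{\em Step 1: a map with one source and one sink.} Let $h$ and $\varepsilon$ be as in Lemma \ref{Disjoin}. Let
\[
W_1:=\{(x,y)\in M\colon\ \|x\|\ge4,\ \|y\|\le\tfrac14\},
\]
and let $W_2$ be obtained from $W_1$ by exchanging the coordinates. Define $\tilde h\colon M\to M$ to be $h$ in the chart $(x,y)\mapsto(\iota x,y)$ on $W_1$, to be $h$ in the chart $(x,y)\mapsto(\iota y,x)$ on $W_2$, and to be the identity elsewhere. It maps each $W_i$ onto itself. It is bi-Lipschitz on a uniform neighborhood of each $W_i$, and $M$ is bounded, so it is a Lipschitz isomorphism of $M$. It is the identity on $U\cup U'$. We claim that
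\begin{equation}\label{Apart}
|u|_-\le\varepsilon\ \Longrightarrow\ |\tilde h(u)|_+\le1/\varepsilon.
\end{equation}
By symmetry, we may suppose that $u=(x,y)$ with $\|y\|\le\varepsilon$. If $u\in W_1$ then \eqref{Apart} follows from Lemma \ref{Disjoin}. Otherwise, $\tilde h(u)=u$ and $|u|_+<4\le1/\varepsilon$.

Let $f(u):=\varepsilon\tilde h(\varepsilon u)$ and $\lambda:=\varepsilon^2$. By Lemma \ref{Chordal}, $f$ is a Lipschitz isomorphism of $M$. We have
\begin{equation}\label{NS}
f(u)=\lambda u\ \hbox{ on }U,\qquad f^{-1}(u)=u/\lambda\ \hbox{ on }U',\qquad f(M\setminus U')\subset U,
\end{equation}
where the inclusion comes from \eqref{Apart}.

{\em Step 2: the definition of $\Psi$.} For $n\ge0$, let $M_n:=\{u\in M\colon\ |u|_-\le\lambda^{-n}\}$. These sets increase to $M\setminus\{q\}$. By \eqref{NS}, $M_n=f^{-n}(M\setminus U')$, and so $f^{n+1}(M_n)\subset U$. For $u\ne q$, let
\[
\Psi(u):=\lambda^{-n}f^n(u),\quad\hbox{where $n\ge0$ is any integer with }f^n(u)\in U.
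\]
By \eqref{NS}, the choice of $n$ does not matter. Then $\Psi$ is a bijection of $M\setminus\{q\}$ onto $K\times K$, whose inverse sends $v$ to $f^{-n}(\lambda^nv)$ for large $n$. It is the identity on $U$, and $\Psi f=\lambda\Psi$. Let $\Psi(q):=\infty$. On $M_n$, $\Psi=\lambda^{-n-1}f^{n+1}$. Hence
\begin{equation}\label{Mn}
\hbox{$\Psi$ is bounded in norm and bi-Lipschitz on each $M_n$.}
\end{equation}

{\em Step 3: the estimate near $q$.} The isometry $(x,y)\mapsto(\iota x,\iota y)$ of $M$ exchanges $U'$ and $D:=\{w\colon\ |w|_+<1\}$. Define $\psi$ on $D$ by
\[
\psi(x,y):=\iota\Psi(\iota x,\iota y),
\]
where the outer inversion is that of $K\times K$. Since $\Psi$ is injective and fixes $U$ pointwise, $\|\psi\|<1$ on $D$. By \eqref{NS}, $\psi(\lambda w)=\lambda\psi(w)$. By \eqref{Mn}, on each set $D_n:=\{w\colon\ \lambda^n\le|w|_+<1\}$, $\psi$ is bi-Lipschitz for the norm and $\|\psi\|$ is bounded away from $0$. Scaling from $D_1$, we find $c>0$ such that
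\begin{equation}\label{Size}
c|w|_+\le\|\psi(w)\|\le|w|_+/\lambda\qquad(w\in D).
\end{equation}
Fix $n\ge2$ with $\lambda^{n-1}\le c\lambda/2$. Let $w,w'\in D$ be distinct, with $|w'|_+\le|w|_+$. In comparing $\|\psi(w)-\psi(w')\|$ with $\|w-w'\|$, we may assume, by scaling, that $w\in D_1$. If $w'\in D_n$, the two quantities are comparable because $\psi$ is bi-Lipschitz on $D_n$. If not, then $\|w-w'\|\ge\lambda/2$ and, by \eqref{Size}, $\|\psi(w)-\psi(w')\|\ge c\lambda/2$, while both quantities are at most $3$. Thus $\psi$ is bi-Lipschitz on $D$, and so $\Psi$ is bi-Lipschitz on $U'$ for the chordal metrics.

It remains to consider pairs $u,u'$ that lie neither both in $U'$ nor both in $M_3$. After relabeling, $u\in M_0$ and $u'\notin M_3$. The distance between such points is bounded below. So is $\chi(\Psi u,\Psi u')$, since $\|\Psi u\|\le\sqrt2/\lambda$ and, by \eqref{Size}, $\|\Psi u'\|\ge\lambda^{-2}$. Both spaces are bounded, and the theorem follows.
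\end{proof}

Fix a complex linear isometry $J$ of $K\times K$ onto $K$, and let
\[
\mu:=J\Psi\colon\ \wh K\times\wh K\to\wh K.
\]
We call a family of bijections $G_t\colon M\to N$, indexed by a compact interval, a {\em Lipschitz isotopy} if $(u,t)\mapsto(G_tu,t)$ is a Lipschitz isomorphism.

\begin{lemma}\label{Isotopy}
There is a Lipschitz isotopy $G_t\colon\wh K^3\to\wh K^2$, $1\le t\le2$, such that
\[
G_1(a,b,x)=(\mu(a,x),b)\quad\hbox{and}\quad G_2(a,b,x)=(a,\mu(b,x)).
\]
\end{lemma}
\begin{proof}
These formulas define Lipschitz isomorphisms $G_1$ and $G_2$. Let $\beta:=\mu G_2G_1^{-1}\mu^{-1}$. It is enough to find a Lipschitz isotopy $(\beta_t)_{0\le t\le1}$ of $\wh K$ from the identity to $\beta$, for then we can take $G_{1+t}:=\mu^{-1}\beta_t\mu G_1$.

Near $0$, each of $\mu$, $G_1$ and $G_2$ agrees with a surjective complex linear isometry. So $\beta$ agrees near $0$ with a unitary operator on $K$ which, by the spectral theorem, has the form $e^T$ with $T$ bounded and skew-adjoint. The maps $e^{tT}$ are isometries of $\wh K$ and $\chi(e^{tT}x,e^{t'T}x)\le\|T\||t-t'|$, so they form a Lipschitz isotopy.

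The map $\gamma:=\iota e^{-T}\beta\iota$ is a Lipschitz isomorphism of $\wh K$ which is the identity outside some ball $\{\|x\|\le b\}$. It preserves this ball, so $\gamma$ and $\gamma^{-1}$ are $\kappa$-Lipschitz for the norm of $K$, for some $\kappa\ge1$. We now use the Alexander trick. Let $\gamma_0:=I$ and $\gamma_t(x):=t\gamma(x/t)$ for $0<t\le1$. Each $\gamma_t$ is $\kappa$-Lipschitz and fixes every $x$ with $\|x\|>tb$. If $0<t'<t$ and $\|x\|\le tb$ then
\[
\|\gamma_tx-\gamma_{t'}x\|\le(t-t')\|\gamma(x/t)\|+t'\kappa\Big\|\frac xt-\frac x{t'}\Big\|\le(1+\kappa)b(t-t').
\]
The final bound also holds when $t'=0$, since $\|\gamma_tx-x\|\le2tb$. The same estimates apply to $\gamma_t^{-1}$. By Lemma \ref{Chordal}, $(\gamma_t)$ is a Lipschitz isotopy of $\wh K$, and we set $\beta_t:=e^{tT}\iota\gamma_t\iota$.
\end{proof}

\section{Absorbing spaces}\label{Absorbing}
From now on, we identify $\wh K$ with $\Sigma$, so that $\mu\colon\Sigma^2\to\Sigma$ and $G_t\colon\Sigma^3\to\Sigma^2$.

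We say that a metric space $(Z,d)$ is {\em absorbing, with constant $L_0\ge1$}, if there is a map $\Phi\colon Z\times K\to Z$ such that $\Phi(z,0)=z$ for all $z\in Z$,
\[
\Theta(z,y):=(\Phi(z,y),\|y\|)
\]
is a bijection of $Z\times K$ onto $Z\times[0,\infty)$, and $\Theta$ and $\Theta^{-1}$ are $L_0$-Lipschitz. If $Z$ is absorbing then so is every space that is Lipschitz isomorphic to $Z$. So also is $Z_0\times Z$, with the same constant, for every metric space $Z_0$.

Our first example has one sphere at each dyadic scale. Let
\[
\Pi:=\Big\{a\in\Sigma^{\ZZ}\colon\ \sum_{k\in\ZZ}4^k\|a_k-o\|^2<\infty\Big\},\qquad
d(a,a')^2:=\sum_{k\in\ZZ}4^k\|a_k-a'_k\|^2.
\]
Passing a factor along the coordinates of an infinite product is a device of Wong \cite{Wong} and of Anderson and Schori \cite{AS}. Here, the coordinate in use will always have the same size as the sphere being absorbed.

\begin{lemma}\label{Pi}
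The space $\Pi$ is absorbing.
\end{lemma}
\begin{proof}
Let $\Phi(a,0):=a$. If $\|y\|=2^kt$ with $k\in\ZZ$ and $1\le t\le2$, let $\Phi(a,y)$ be obtained from $a$ by replacing the pair $(a_k,a_{k+1})$ by
\[
G_t(a_k,a_{k+1},y/\|y\|).
\]
When $\|y\|=2^k$ there are two prescriptions. By Lemma \ref{Isotopy}, each of them replaces $a_k$ by $\mu(a_k,y/\|y\|)$ and changes nothing else. Since every $G_t$ is a bijection, so is $\Theta$. Only two coordinates of $a$ change, each by at most $2$, so
\begin{equation}\label{Move}
d(\Phi(a,y),a)\le5\|y\|.
\end{equation}

Call $\{(a,y)\colon\ 2^k\le\|y\|\le2^{k+1}\}$ the $k$th {\em shell}. On the $0$th shell, $\Theta$ is bi-Lipschitz, with constant $\kappa\ge1$ say, because $(G_t)$ is a Lipschitz isotopy and $y\mapsto(y/\|y\|,\|y\|)$ is bi-Lipschitz there. Shifting the coordinates of $a$ by $k$ places and multiplying $y$ by $2^k$ multiplies all distances by $2^k$, and is compatible with $\Theta$. So the same constant $\kappa$ works on every shell.

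Now let $\xi=(a,y)$ and $\xi'=(a',y')$, with $\tau:=\|y\|-\|y'\|\ge0$. Write $\delta$ for the distance from $\xi$ to $\xi'$, and $\delta'$ for the distance from $\Theta\xi$ to $\Theta\xi'$. Then $\tau\le\min(\delta,\delta')$.

Suppose first that $\|y'\|\le\|y\|/2$, so that $\|y\|\le2\tau$. By \eqref{Move}, each of $\delta$ and $\delta'$ differs from $d(a,a')$ by at most $24\tau$. Hence each is at most $49$ times the other.

Suppose next that $\|y'\|>\|y\|/2$, and that $\xi$ and $\xi'$ are not in a common shell. Then there is $k$ with $\|y'\|<2^k<\|y\|$, and the point $\xi'':=(a,2^ky/\|y\|)$ shares a shell with $\xi$ and a shell with $\xi'$. It is within $\tau$ of $\xi$, so $\Theta\xi''$ is within $\kappa\tau$ of $\Theta\xi$. Therefore
\[
\delta'\le\kappa\tau+\kappa(\tau+\delta)\le3\kappa\delta
\quad\hbox{and}\quad
\delta\le\tau+\kappa(\kappa\tau+\delta')\le3\kappa^2\delta'.\qedhere
\]
\end{proof}

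\begin{theorem}\label{Absorb}
The space $\ell_2$ is absorbing. Consequently, every infinite dimensional Hilbert space is absorbing with one absolute constant, and so is every closed convex subset of a Hilbert space that contains an infinite dimensional affine subspace. Every Banach space with a complemented subspace isomorphic to $\ell_2$ is absorbing.
\end{theorem}
\begin{proof}
Let $(p,f)\colon E\to\Sigma\times F$ be the Lipschitz isomorphism of Theorem \ref{Factor}. Note that $p(0)=o$. Define $\Pi'$ in the same way as $\Pi$, with $F$ and $f(0)$ in place of $\Sigma$ and $o$. Then
\[
(z_k)_{k\in\ZZ}\longmapsto\Big(\big(p(2^{-k}z_k)\big)_{k\in\ZZ},\ \big(f(2^{-k}z_k)\big)_{k\in\ZZ}\Big)
\]
is a Lipschitz isomorphism of $\ell_2(\ZZ;E)$ onto $\Pi\times\Pi'$, since the weight $4^k$ cancels the scaling in the $k$th coordinate. The space $\ell_2(\ZZ;E)$ is isometric to $\ell_2$, so Lemma \ref{Pi} gives the first assertion.

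A closed convex set that contains an affine subspace is invariant under the closure of the parallel linear subspace. Thus the Hilbert spaces and convex sets in the statement are isometric to spaces of the form $Z_0\times\ell_2$, and the Banach spaces are Lipschitz isomorphic to spaces of this form.
\end{proof}

We next allow the radius of the absorbed sphere to vary from point to point.

\begin{lemma}\label{Variable}
Let $Z$ be absorbing with constant $L_0$, let $\rho\colon Z\to[0,\infty)$ be $1$-Lipschitz, and let
\[
N_\rho:=\{(z,y)\in Z\times K\colon\ 2L_0\|y\|=\rho(z)\}.
\]
Then $\Phi$ restricts to an $L_0$-Lipschitz bijection of $N_\rho$ onto $Z$, whose inverse is $2L_0$-Lipschitz. If $(z,y)\in N_\rho$ and $x=\Phi(z,y)$ then
\begin{equation}\label{Compare}
\tfrac23\rho(x)\le\rho(z)\le2\rho(x).
\end{equation}
\end{lemma}
\begin{proof}
Let $\zeta(x,t)\in Z$ be the first coordinate of $\Theta^{-1}(x,t)$. The preimages of $x$ under $\Phi$ are the points $\Theta^{-1}(x,t)$ with $t\ge0$, and such a point is in $N_\rho$ exactly when
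\[
t=\rho(\zeta(x,t))/(2L_0).
\]
The right side is a nonnegative $\frac12$-Lipschitz function of $(x,t)$. By the contraction principle on $[0,\infty)$, there is exactly one solution $t(x)$. Moreover,
\[
|t(x)-t(x')|\le\tfrac12d(x,x')+\tfrac12|t(x)-t(x')|,
\]
so $t(\cdot)$ is $1$-Lipschitz. The inverse that we seek is $x\mapsto\Theta^{-1}(x,t(x))$, and it is $2L_0$-Lipschitz. Finally,
\[
d(x,z)=d(\Phi(z,y),\Phi(z,0))\le L_0\|y\|=\tfrac12\rho(z),
\]
which gives \eqref{Compare}.
\end{proof}

\section{Roots of the identity}\label{Roots}
We can now prove our main theorem. By Theorem \ref{Absorb}, it applies, with an absolute constant $L$, to every infinite dimensional Hilbert space.

\begin{theorem}\label{Main}
Let $Z$ be absorbing with constant $L_0$, let $L:=2L_0^2$, and let $m\ge2$.
\par\noindent{\rm(a)}\enspace If $\rho\colon Z\to[0,\infty)$ is $1$-Lipschitz, then there is $R\colon Z\to Z$ such that $R^m=I$, every power of $R$ is $L$-Lipschitz and, for all $x\in Z$ and $1\le j\le m-1$,
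\begin{equation}\label{Disp}
L^{-1}\sin(\pi j/m)\,\rho(x)\le d(R^jx,x)\le2\sin(\pi j/m)\,\rho(x).
\end{equation}
\noindent{\rm(b)}\enspace If $A$ is a closed subset of $Z$, possibly empty, then there is $R\colon Z\to Z$ such that $R^m=I$, every power of $R$ is $L$-Lipschitz, and
\[
\Fix R^j=A\qquad(1\le j\le m-1).
\]
\end{theorem}
\begin{proof}
Let $\omega:=e^{2\pi i/m}$. The map $(z,y)\mapsto(z,\omega y)$ is an isometry of $N_\rho$ whose $m$th power is the identity. Using Lemma \ref{Variable}, define $R$ by
\[
R(\Phi(z,y)):=\Phi(z,\omega y)\qquad((z,y)\in N_\rho).
\]
Then $R^m=I$, and every power of $R$ is $2L_0^2$-Lipschitz. If $x=\Phi(z,y)$ with $(z,y)\in N_\rho$, then $d(R^jx,x)$ is the distance between $\Theta(z,\omega^jy)$ and $\Theta(z,y)$. So it lies between $L_0^{-1}$ and $L_0$ times
\[
\|\omega^jy-y\|=2\sin(\pi j/m)\|y\|=\sin(\pi j/m)\rho(z)/L_0.
\]
Together with \eqref{Compare}, this proves (a). For (b), apply (a) with $\rho:=\min(1,\dist(\cdot,A))$, where $\dist(\cdot,\emptyset):=\infty$.
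\end{proof}

\begin{remark}\label{Complete}
If $R$ is Lipschitz then so is $x\mapsto d(Rx,x)$. Thus (a) characterizes, up to multiplicative constants, the displacement functions of Lipschitz $m$th roots of the identity. In particular, such a root of a Hilbert space can be the identity exactly on a half-space, or exactly outside an open ball, or exactly at two points. All three are impossible in $\RR^n$ $(n\ge2)$ for periodic homeomorphisms of prime period, by the classical theorems of Newman and Smith.

The proof uses no property of $\omega$ beyond its action on $K$. The whole orthogonal group of $K$ acts on $Z$ in the same way, by $L$-Lipschitz maps, and the orbit of $x$ is a bi-Lipschitz copy of a Hilbert sphere of radius comparable to $\rho(x)$.
\end{remark}

\begin{theorem}\label{Ball}
There is an absolute constant $L$ with the following property. Let $B$ be the closed unit ball of an infinite dimensional Hilbert space $X$, let $A$ be a closed subset of $B$, and let $m\ge2$. Then there is $R\colon B\to B$ such that $R^m=I$, every power of $R$ is $L$-Lipschitz, and $\Fix R^j=A$ for $1\le j\le m-1$.
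\end{theorem}
\begin{proof}
Both $X\times K$ and $X\times\RR$ are linearly isometric to $X$. So $\Theta$ provides a Lipschitz isomorphism of $X$ onto a closed half-space $X_+\subset X$ which fixes $0$, and $0$ is on the boundary of $X_+$. By Lemma \ref{Chordal}, $\wh X\cong X_+\cup\{\infty\}$. Under stereographic projection, both $X_+\cup\{\infty\}$ and $B$ become closed hemispheres. Hence there is a Lipschitz isomorphism $f\colon B\to\wh X$ with absolute constants. (This is the equivalence of ball and sphere mentioned in Section \ref{Intro}. Its reduction to the half-space problem appears in Ives \cite{Ives}.) It is now enough to find a root of the identity on $\wh X$ for the closed set $f(A)$.

If $A=\emptyset$, regard $\wh X$ as the unit sphere of a complex Hilbert space, and multiply by $e^{2\pi i/m}$. Otherwise, after composing $f$ with an isometry of $\wh X$, we may suppose that $\infty\in f(A)$. Apply Theorem \ref{Main}(a) to $X$, with
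\[
\rho:=\min\big(1,\dist(\cdot,f(A)\setminus\{\infty\})\big).
\]
By \eqref{Disp}, $\|R^j0\|\le2$. So, by Lemma \ref{Chordal}, the powers of $R$ extend to $\wh X$, fixing $\infty$, with an absolute Lipschitz constant. For $1\le j\le m-1$, the fixed point set of the extension of $R^j$ is $f(A)$.
\end{proof}

\begin{remark}
A bounded closed convex set with nonempty interior is Lipschitz isomorphic to $B$ by a radial map. So Theorem \ref{Ball} holds for every such set, with a constant that depends on the set.
\end{remark}

\section{Extensions and cycles}\label{Cycles}
The root in \cite{Simons} is defined on the whole space, whereas that of Theorem \ref{Ball} is only defined on $B$. Our next result removes this difference. It also shows that a Lipschitz root of the identity can have any prescribed Lipschitz periodic behavior on a closed set, and no short orbits elsewhere. We use Kirszbraun's theorem: a Lipschitz map from a subset of one Hilbert space into another extends to the whole space with the same constant.

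\begin{theorem}\label{Extend}
Let $A$ be a nonempty closed subset of an infinite dimensional Hilbert space $H$. Suppose that $R_0\colon A\to A$, $R_0^m=I$, and every power of $R_0$ is $\kappa$-Lipschitz. Then there is $R\colon H\times H\to H\times H$ such that $R^m=I$,
\[
R(a,0)=(R_0a,0)\qquad(a\in A),
\]
and every point outside $A\times\{0\}$ has least period $m$. The powers of $R$ are $L(1+\kappa)^4$-Lipschitz, where $L$ is an absolute constant.
\end{theorem}
\begin{proof}
Identify the second copy of $H$ with $H^m$, and let $X:=H\times H^m$. Define $e\colon A\to H^m$ by
\[
e(a):=m^{-1/2}(R_0^{m-1}a,\dots,R_0a,a).
\]
Then $e$ and $e^{-1}\colon e(A)\to A$ are $\kappa$-Lipschitz. Extend them to $\kappa$-Lipschitz maps $\tilde e\colon H\to H^m$ and $\tilde f\colon H^m\to H$. The map
\[
h(x,v):=\big(x-\tilde f(v+\tilde e(x)),\ v+\tilde e(x)\big)
\]
is a composition of two shears, so it is a bijection of $X$, and $h$ and $h^{-1}$ are $(1+\kappa)^2$-Lipschitz. For $a\in A$, $h(a,0)=(0,e(a))$.

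Let $W$ be the linear isometry of $X$ that fixes the factor $H$ and acts on $H^m$ as the cyclic shift $(v_1,\dots,v_m)\mapsto(v_m,v_1,\dots,v_{m-1})$. Then $W^m=I$ and $W(0,e(a))=(0,e(R_0a))$. So $A':=h(A\times\{0\})$ is closed and $W(A')=A'$. Let $\rho:=\dist(\cdot,A')$. Since $\rho W=\rho$, the map
\[
(z,y)\longmapsto(Wz,e^{2\pi i/m}y)
\]
is an isometry of $N_\rho$ whose $m$th power is the identity. The points of $N_\rho$ with $y\ne0$ have least period $m$, and the remaining points form $A'\times\{0\}$. Transport this isometry to $X$ by the bijection $h^{-1}\Phi\colon N_\rho\to X$. Since $\Phi(z,0)=z$, Lemma \ref{Variable} shows that the resulting map $R$ has all the stated properties.
\end{proof}

\begin{remark}
Let $B$ be the closed unit ball of $H$, let $A$ be any closed subset of $B$, and let $C:=B\times\{0\}$. Apply Theorem \ref{Extend} to the root on $B$ given by Theorem \ref{Ball}. We obtain a Lipschitz $m$th root $R$ of the identity on all of $H\times H$ for which the set of cycles of $P_CR$ is $A\times\{0\}$. For a linear isometric root, the set of cycles is the intersection of $C$ with an affine subspace. For Lipschitz roots, therefore, nothing survives of this description except closedness, even when $C$ is bounded.
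\end{remark}

\section{Other groups and other factors}\label{Other}
Theorem \ref{Main} is not confined to cyclic groups.

\begin{theorem}\label{Finite}
Let $G$ be a nontrivial finite group, $Z$ be absorbing and $A$ be a closed subset of $Z$. Then $G$ has an action on $Z$ by Lipschitz maps in which every element other than the identity has fixed point set $A$.
\end{theorem}
\begin{proof}
For each $g\in G\setminus\{1\}$, let the cyclic group $\langle g\rangle$ act on $\Sigma$ through a faithful complex character, and let
\[
\Sigma_g:=\{f\colon G\to\Sigma\ \colon\ f(cx)=c\cdot f(x)\hbox{ for all }c\in\langle g\rangle,\ x\in G\}.
\]
This space is Lipschitz isomorphic to a finite power of $\Sigma$. The group $G$ acts on it isometrically by $(kf)(x):=f(xk)$, and $g$ has no fixed point because $(gf)(1)=g\cdot f(1)\ne f(1)$. So $G$ acts freely on $\prod_{g\ne1}\Sigma_g$. By Theorem \ref{Square}, this product is Lipschitz isomorphic to $\Sigma$. We obtain a free Lipschitz action on $\Sigma$, which extends by positive homogeneity to a norm preserving Lipschitz action on $K$. Let $G$ act on the second coordinate of $N_\rho$, where $\rho:=\min(1,\dist(\cdot,A))$, and apply Lemma \ref{Variable}.
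\end{proof}

Toru\'nczyk \cite{Tor} proved that every retract of $\ell_2$ is a topological factor of $\ell_2$. Since $\Sigma$ is a Lipschitz retract of $K$, one might hope to derive Theorem \ref{Factor} from a Lipschitz version of that result. There is no such version. We shall use the following consequence of the differentiability theorem and mean value estimate of Preiss \cite{Preiss}.

\begin{theorem}\label{PreissThm}
A nonconstant real Lipschitz function on a Hilbert space has a nonzero Fr\'echet derivative at some point.
\end{theorem}

\begin{theorem}\label{Comb}
There is a compact Lipschitz retract $\Gamma$ of $\RR^2$ such that, whatever the metric space $Z$, $\Gamma\times Z$ is not Lipschitz isomorphic to a Hilbert space.
\end{theorem}
\begin{proof}
Let $\Gamma$ consist of the base $[0,1]\times\{0\}$ and the teeth $\{j2^{-k}\}\times[0,2^{-k}]$, where $k\ge1$, $j$ is odd and $0<j<2^k$. The gap between two teeth is at least the height of the shorter one, so the path metric of $\Gamma$ is equivalent to its Euclidean metric. In the path metric, $\Gamma$ is a compact $\RR$-tree, hence hyperconvex \cite{Kirk98}. So it is a Lipschitz retract of $\RR^2$.

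Suppose that $(f_1,f_2)\colon X\to\Gamma\times Z$ is a Lipschitz isomorphism, where $X$ is a Hilbert space, and let $u(x)$ be the abscissa of $f_1(x)$. By Theorem \ref{PreissThm}, there is a point $x$ at which $u'(x)$ exists and is nonzero. Then $f_1(x)$ is on the base, for otherwise $u$ would be constant near $x$. For each $k$, there is a tooth of height $2^{-k}$ whose tip, $t_k$, is within $2^{1-k}$ of $f_1(x)$. Let $x_k$ be the preimage of $(t_k,f_2(x))$. Then $\|x_k-x\|=O(2^{-k})$, and $u$ is constant on the closed ball of center $x_k$ and radius $c2^{-k}$, where $c>0$ does not depend on $k$. So, for every unit vector $v$,
\[
0=u(x_k+c2^{-k}v)-u(x_k)=c2^{-k}u'(x)v+o(2^{-k}).
\]
Hence $u'(x)=0$, a contradiction.
\end{proof}

\begin{remark}
We leave three questions open. We have not estimated the best constant in Theorem \ref{Ball}, which is at least $\pi/2$ by \cite{Ma}. We do not know whether Theorem \ref{Main}(b) holds in every infinite dimensional Banach space. Nor do we know whether $C\times\ell_2\cong\ell_2$ for every nonempty closed convex subset $C$ of $\ell_2$.
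\end{remark}

\end{document}
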